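# A Square-Root Law for Learning Local Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Clauses of constant locality and determinate clauses of constant depth are pac-learnable from a database of background facts. For locality $k$, a database of $n_b$ facts of arity at most $a$, and examples of arity $n_e$, the published analysis gives a mistake bound of $O(n_b^k n_e^{ak})$. We determine how far this can be improved. First, for fixed $a,k\ge2$ and targets of unrestricted length, the worst-case VC dimension and mistake bound are both $\Theta(n_b^{k/2}n_e^{(a-1)k})$. We also find the exact order for determinate clauses of each fixed depth. Second, at fixed confidence, both languages can be predicted from a sample of optimal size in a number of steps proportional to that size, using hypotheses that are not clauses. These results are unconditional. In contrast, under the randomized Strong Exponential Time Hypothesis, a learner that must output a clause cannot bring the exponent of $n_b$ in its running time below $k$.

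## Introduction

Two of the basic positive results in inductive logic programming concern single nonrecursive clauses. Džeroski, Muggleton and Russell [1992] proved that determinate clauses of constant depth are pac-learnable. Cohen [1994] introduced clauses of constant *locality*, showed that they are more expressive, and gave an on-line algorithm that learns them with one-sided error. He closed by asking about recursion and about more efficient algorithms. The first question was answered negatively in [Cohen, 1995]. This paper addresses the second.

Cohen's algorithm lists all candidate locales and discards those that fail on a positive example. Its analysis counts the candidates, of which there are $O(n_b^kn_e^{ak})$. Later work bounds the VC dimension of relational languages in terms of the numbers of predicates, variables or query operations [Khardon, 1999; Arias and Khardon, 2006; Riondato *et al.*, 2011], or proves hardness for clauses of unbounded locality [ten Cate *et al.*, 2024]. We know of no earlier improvement on the counting bound in terms of the number of facts.

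Counting overlooks a constraint. A database with many predicates must give most of them few facts, and a locale built from small predicates cannot survive many different examples. Balancing these two effects gives the following orders of growth, which we show to be exact when the length of the target is unrestricted.

| Language (fixed $a\ge2$) | Worst-case VC dimension and mistake bound |
|---|---|
| locality $k\ge2$ | $V=n_b^{k/2}\,n_e^{(a-1)k}$ |
| determinate, depth $d\ge1$ | $V=n_b^{\gamma}\,n_e^{a(a-1)^d}$ |

Here

$$\gamma=\sum_{j=1}^{d+1}\frac{N_j}{2^j},\qquad N_{d+1}=1,\qquad N_j=a(a-1)^{d-j}\quad(0\le j\le d).$$

For example, $\gamma=2-3\cdot2^{-d-1}$ when $a=2$, and $\gamma=2^d-2^{-d-1}$ when $a=3$.

The saving extends to computation. At fixed confidence, our predictor uses $O(V/\epsilon)$ examples and classifies an instance in $O(V/\epsilon)$ steps, without ever listing all the candidates. We also give a linear program for the exponent of each fixed shape of locale. Finally, we prove two conditional results about short targets: one for learners that output clauses, and one for arbitrary predictors.

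## Formal Preliminaries

### Clauses and Databases

A *database* $DB$ is a set of at most $n_b$ ground facts, each of arity between one and $a$. A *clause* has the form

$$\mathit{goal}(X_1,\dots,X_{n_e})\leftarrow B_1,\dots,B_{n_t}.$$

The head variables are distinct, *goal* does not occur in $DB$, and each $B_i$ applies a predicate of $DB$ to variables. An *instance* is a tuple $e$ of $n_e$ constants. The clause *covers* $e$ if binding its head variables to $e$ can be extended to a substitution that sends every $B_i$ into $DB$.

Variables absent from the head are *free*. Link two literals if they share a free variable. Among the literals that have free variables, the connected components are the *locales*. A clause is *$k$-local* if no locale has more than $k$ literals. The *frame* of a locale or literal is what remains when its predicate symbols are erased, up to renaming of free variables.

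The *inputs* of $B_i$ are its variables that occur in the head or in an earlier literal. Its other variables are *outputs*. A clause is *determinate* if, for every instance and every $i$, a substitution satisfying $B_1,\dots,B_{i-1}$ has at most one extension satisfying $B_i$. Head variables have depth zero. An output has depth one more than the deepest input of its literal, or depth one if there is no input. A clause has *depth $d$* if no variable is deeper than $d$.

Throughout, $a\ge2$, $k\ge2$ and $d\ge1$ are fixed, and asymptotic notation may depend on them.

### Learning Models

In the pac model [Valiant, 1984], a learner receives $DB$ and independent labeled examples. With probability at least $1-\delta$ it must return a hypothesis of error at most $\epsilon$. We call the learner a *predictor* if its hypothesis need not be a clause.

In the on-line model, the learner guesses each label before seeing it, and we count its mistakes. The *most specific learner* guesses "+" on $e$ exactly when every clause of the language that covers all earlier positive examples also covers $e$. This is the closure algorithm [Helmbold *et al.*, 1990]. It never gives a false positive, and for $k$-local clauses it is Cohen's algorithm.

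The *VC dimension* is the largest size of a set on which the language realizes every labeling. If it equals $v\ge2$, then every deterministic on-line learner can be forced to make $v$ mistakes [Littlestone, 1988]. Moreover, for $\epsilon\le1/8$ and $\delta\le1/100$, every pac-learner or predictor needs $\Omega(v/\epsilon)$ examples [Ehrenfeucht *et al.*, 1989].

We count *steps* on a random-access machine that holds the sample in memory. A dictionary operation counts as one step. Implementing dictionaries by balanced trees costs a further factor of $O(\log n_b)$.

## The Cost of a Family of Tests

A *test* is a Boolean function on a countable set $U$. Clauses of both languages will turn out to be conjunctions of simple tests. One measure on a family $\mathcal F$ of tests will control both mistakes and time.

A *chain* for $\mathcal F$ is a sequence $u_1,\dots,u_m$ for which there are tests $f_1,\dots,f_m\in\mathcal F$ with $f_i$ true on $u_1,\dots,u_{i-1}$ and false on $u_i$. The elements of a chain are distinct, and so are its tests.

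A *certifier* for $\mathcal F$ is a procedure that receives $x\in U$ and reads a stream $y_1,y_2,\dots$ of elements of $U$, using at least one step per element. It may run forever. If it halts, then every test in $\mathcal F$ that is true on all the elements read must be true on $x$.

We say that $\mathcal F$ has *cost at most $T$*, where $T\ge1$, if

- every chain has length at most $T$, and
- some certifier takes at most $T$ expected steps whenever $x,y_1,y_2,\dots$ are drawn independently from a common distribution, whatever that distribution is.

Up to a constant factor, the cost of a union of families is at most the sum of their costs. A chain splits into one subsequence for each family, and the certifiers can be run in turn on successive parts of the stream.

## Formal Results

### Upper Bounds

**Theorem 1** *Consider either the $k$-local clauses or the determinate clauses of depth $d$, with $V$ as in the table. For every database:*

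*(a) The most specific learner makes $O(V)$ mistakes, and the VC dimension is $O(V)$.*

*(b) A single predictor, independent of the database, succeeds with $m=O(V\epsilon^{-1}\log(2/\delta))$ examples. It spends $O(n_b)$ steps indexing the database and keeps the sample. Its hypothesis has no false positives and classifies any instance in $O(m)$ steps.*

**Proof:** The square root comes from the following lemma. The division into heavy and light elements is familiar from cycle detection and join algorithms [Alon *et al.*, 1997; Ngo *et al.*, 2013]. Restricting attention to the tests true on one positive example is standard when learning with very many attributes [Blum, 1992].

**Lemma 2** *Let $U$ and $U'$ be sets of tuples of constant length, and let $G$ be a finite set of partial functions from $U$ to $U'$. Let $\mathcal F'$ be a family of tests on $U'$ of cost at most $T$. Suppose there are nonnegative integer weights $w(g,u)$, with $w(u)=\sum_g w(g,u)$, such that:*

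1. *$w(g,u)\ge1$ whenever $g(u)$ is defined, and $\sum_u w(u)\le W$, where $W\ge1$;*
2. *$w(u)$ can be computed in $O(1)$ steps, and the list $L(u)=\{g:w(g,u)>0\}$ in $O(1+w(u))$ steps;*
3. *$g(u)$ can be computed, or found to be undefined, in $O(1+w(g,u))$ steps.*

*Then $\{f\circ g: f\in\mathcal F',\,g\in G\}$ has cost $O(\sqrt{WT})$, where $f\circ g$ is false wherever $g$ is undefined.*

**Proof of lemma:** Put $\tau=\sqrt{W/T}$. Call $u$ *heavy* if $w(u)>\tau$, and *light* otherwise. There are at most $W/\tau$ heavy elements, and $|L(u)|\le\tau$ for light $u$.

Consider a chain $u_1,\dots,u_m$ with tests $f_i\circ g_i$. If it has no light element, then $m\le W/\tau$. Otherwise let $u_s$ be its first light element. Every later test is true on $u_s$, so $g_i\in L(u_s)$ for all $i>s$.

Fix $g\in L(u_s)$, and let $i_1<\dots<i_r$ be the indices beyond $s$ that use $g$. The test at $i_r$ is true on $u_{i_1},\dots,u_{i_{r-1}}$, so $g$ is defined on these elements. Their images form a chain for $\mathcal F'$, whence $r\le T+1$. Therefore

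$$m\le W/\tau+1+\tau(T+1)=O(\sqrt{WT}).$$

The certifier works as follows. If $x$ is heavy, it reads until $x$ itself appears, and halts. If $x$ is light, it discards all heavy elements of the stream. It reads one light element $y_0$, does the following for each $g\in L(y_0)$ using fresh light elements, and then halts.

- If $g(x)$ is undefined, it reads until it meets a $y$ with $g(y)$ undefined.
- If $g(x)$ is defined, it runs the certifier for $\mathcal F'$ on $g(x)$, supplying the values $g(y)$ as the stream. It stops when that certifier halts or when some $g(y)$ is undefined.

Suppose the procedure halts and $f\circ g$ is true on everything read. If $x$ is heavy, then $x$ was read. If $x$ is light, then $g\in L(y_0)$ and no $g(y)$ was undefined. The work for $g$ must therefore have ended with the inner certifier halting, so $f(g(x))$ is true. The procedure is thus a certifier.

Now let $P$ be the common distribution. A heavy $u$ with $P(u)>0$ is chosen as $x$ with probability $P(u)$, and then causes an expected wait of $1/P(u)$. Heavy elements therefore contribute $O(W/\tau)$ expected steps in all.

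Let $\rho$ be the probability of a light element. We may assume $\rho>0$, and we let $Q$ be $P$ conditioned on lightness. Obtaining one light element takes $O(1/\rho)$ expected steps, independently of the light values obtained. Since $x$ is light with probability $\rho$, these factors cancel. It remains to bound the expected time when $x$ and the stream are drawn from $Q$.

Condition on $y_0$, and put $c_g=1+\mathbb E_{y\sim Q}\,w(g,y)$. Since $Q$ is supported on light elements,

$$\sum_{g\in L(y_0)}c_g\le2\tau .$$

Fix $g\in L(y_0)$, and let $q$ be the probability under $Q$ that $g$ is undefined. Evaluating $g(x)$ takes $O(c_g)$ expected steps. The first branch reads a $t$-th element with probability $q(1-q)^{t-1}$, and this event is independent of that element. Summing over $t$, the branch contributes $O(c_g)$.

In the second branch, $g(x)$ and the values supplied are independent draws from the law of $g(y)$ conditioned on being defined. The inner run is a prefix of an uninterrupted run on such draws. Its expected numbers of steps and of requests are therefore at most $T$. Whether an element is requested depends only on $x$ and on earlier elements, so serving the requests takes $O(Tc_g)$ expected steps.

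Summing over $g$, the total is $O(1+W/\tau+\tau T)=O(\sqrt{WT})$. ∎

For local clauses, one application of the lemma suffices.

**Lemma 3** *After $O(n_b)$ steps of indexing, there is a family of cost $O(n_b^{k/2}n_e^{(a-1)k})$ such that every $k$-local clause is a conjunction of its tests.*

**Proof of lemma:** Take as tests the locales of at most $k$ literals and the single literals without free variables. Each literal of a locale contains a free variable, so a test has at most $\max(a,(a-1)k)=(a-1)k$ occurrences of head variables. There are thus $O(n_e^{(a-1)k})$ frames. It suffices to show that the tests with a given frame have cost $O(n_b^{k/2})$.

Fix a frame with $r\le k$ literals, and project each instance to the set $U$ of bindings of the head variables in that frame. Regard a choice of predicates $g=(p_1,\dots,p_r)$ as a partial function into a one-point set, defined exactly where the resulting test is true. Let $\mathcal F'$ contain only the constant true test, which has cost $O(1)$.

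Let $w(g,u)$ count the $r$-tuples of facts whose $i$-th member has predicate $p_i$ and agrees with $u$ in the positions where the $i$-th literal has head variables. A tuple of facts is counted for at most one pair $(g,u)$. We may therefore take $W=n_b^k$.

For each arity and each set of positions, group the facts by their entries in those positions and then by predicate, recording the sizes of the groups. This takes $O(n_b)$ steps and serves all frames. Now $w(u)$ is a product of $r$ stored counts, and $L(u)$ is a product of $r$ stored lists. To evaluate $g(u)$, inspect the $w(g,u)$ tuples for one that binds the free variables consistently. Lemma 2 applies. ∎

For determinate clauses we unfold variables as in Cohen's translation to local clauses, and apply the lemma once per level.

**Lemma 4** *After $O(n_b)$ steps of indexing, there is a family of cost $O(n_b^\gamma n_e^{N_0})$ such that every determinate clause of depth $d$ is a conjunction of its tests.*

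**Proof of lemma:** Order the facts. For each literal $B$, up to renaming of variables, and each choice of its inputs, form the following partial functions of the inputs. The function $h_B$ has a fixed dummy value. For each output $Y$, the function $h_{B,Y}$ returns the value of $Y$ in the first matching fact. All are undefined when no fact matches.

Add the identity function on the constants of $DB$, and call the result the *library*. Each fact gives rise to $O(1)$ table entries, so the library has $O(n_b)$ entries. Note that $h_{B,Y}$ has at most $a-1$ arguments.

Given a determinate clause, associate a term with each variable. A head variable is its own term. An output $Y$ of $B_i$ has the term obtained by applying $h_{B_i,Y}$ to the terms of the inputs of $B_i$. The test for $B_i$ says that $h_{B_i}$, applied to those same terms, is defined.

If all these tests are true, the values of the terms satisfy the body. Conversely, suppose a substitution satisfies the body. By induction on $i$, it agrees with the terms on the inputs of $B_i$. Determinacy then leaves exactly one matching fact, so it agrees on the outputs too. Hence the clause is the conjunction of its tests.

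Each test is a tree whose root has at most $a$ children and whose other nodes have at most $a-1$. Insert identity functions until every occurrence of a head variable is at distance $d+1$ from the root. This does not change the test, because library functions accept only constants of $DB$. Put the root at level $d+1$, its children at level $d$, and so on. Level $j$ has at most $N_j$ nodes, and level zero consists of the occurrences of head variables. With function labels erased, there are $O(n_e^{N_0})$ such trees.

Fix one of them. Let $\mathcal F_j$ be the family of tests on the values at level $j-1$ obtained by labeling levels $j,\dots,d+1$ with arbitrary library functions of the right arities. Let $\mathcal F_{d+2}$ contain only the true test. Then $\mathcal F_j$ consists of the tests $f\circ g$, where $f\in\mathcal F_{j+1}$ and $g$ labels level $j$.

Put $w(g,u)=1$ if $g(u)$ is defined, and zero otherwise. A pair of weight one is determined by one table entry for each node at level $j$, so $W=O(n_b^{N_j})$. Indexing the library by argument tuples gives conditions 2 and 3 of Lemma 2. We obtain cost bounds $T_j$ for $\mathcal F_j$ with

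$$T_{d+2}=O(1),\qquad T_j=O\Bigl(\sqrt{n_b^{N_j}\,T_{j+1}}\Bigr).$$

Thus $T_1=O(n_b^\gamma)$. Summing over the trees proves the lemma. ∎

We can now finish the proof of the theorem. When the most specific learner errs on $e$, some clause covers all earlier positive examples but not $e$. One of that clause's tests does the same. The mistakes therefore form a chain, so there are $O(V)$ of them. The VC dimension is no larger, which proves (a).

For (b), take a block of $M$ labeled examples. To classify $x$, run the certifier on $x$ with the positive examples of the block as its stream. Accept if it halts within $M$ steps, including steps spent skipping negative examples. Every test of the target is true on the stream, so an accepted $x$ is positive.

Suppose positive instances have probability $\pi>0$, since otherwise there is no error. Given that $x$ is positive, the untruncated run takes $O(V/\pi)$ expected steps. By Markov's inequality, the expected error is at most $\pi\cdot O(V/(\pi M))=O(V/M)$. This is at most $\epsilon/2$ for a suitable $M=O(V/\epsilon)$, and then the block has error at most $\epsilon$ with probability at least $1/2$. Use $\lceil\log_2(2/\delta)\rceil$ independent blocks, and accept $x$ if any block does. ∎

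### Matching Lower Bounds

Call a set $E$ of instances *isolated* if for each $e\in E$ there is a locale $LOC_e$ that rejects $e$ and covers the rest of $E$.

**Theorem 5** *For either language and all sufficiently large $n_b$ and $n_e$, there is a database over which:*

*(a) The VC dimension is $\Omega(V)$. Hence, with targets of unrestricted length, every deterministic on-line learner can be forced to make $\Omega(V)$ mistakes, and every predictor needs $\Omega(V/\epsilon)$ examples when $\epsilon\le1/8$ and $\delta\le1/100$.*

*(b) An on-line learner that never gives a false positive can be forced to make $\Omega(V)$ mistakes, even if the target is known to consist of one locale.*

**Proof:** It suffices to construct an isolated set $E$ of size $\Omega(V)$ whose locales can be conjoined within the language. Conjoining the locales of any subset of $E$, with free variables renamed apart, rejects exactly that subset. This gives (a). For (b), present all but one member of $E$ as positive examples. When $e$ is presented, $LOC_e$ is still a possible target, so the learner must guess "−".

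*Local clauses.* Let $r=\lfloor n_e/((a-1)k)\rfloor$. Choose distinct head variables $X_{i,s,j}$ for $1\le i\le k$, $1\le s\le a-1$ and $1\le j\le r$.

A member of $E$ is specified by values $c_i\in\{1,\dots,q\}$ and indices $j(i,s)\in\{1,\dots,r\}$. It binds each $X_{i,s,j(i,s)}$ to $c_i$ and every other head variable to $0$. Thus $|E|=q^kr^{(a-1)k}$.

Let $R=\bigcup_{c=1}^q\{0,c\}^{a-1}$. For each $i$ and $c$, the database contains $p_{i,c}(y,v)$ for all $y\in\{1,\dots,k\}$ and $v\in R$, except when $y=i$ and $v=(c,\dots,c)$. There are at most $k^22^{a-1}q^2$ facts, so we may take $q=\Theta(\sqrt{n_b})$. Define

$$LOC_e=\bigwedge_{i=1}^k p_{i,c_i}\bigl(Y,X_{i,1,j(i,1)},\dots,X_{i,a-1,j(i,a-1)}\bigr).$$

On any $e'\in E$, the head variables of each literal receive a tuple in $R$. The binding $Y=i$ satisfies the locale exactly when the tuple in the $i$-th literal differs from $(c_i,\dots,c_i)$. Such an $i$ exists exactly when $e'\ne e$. So $E$ is isolated, and $|E|=\Omega(V)$.

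*Determinate clauses.* Take the tree with levels $0,\dots,d+1$ in which the root has $a$ children and every other internal node has $a-1$. It has $N_j$ nodes at level $j$. Each internal node will check part of its input and pass the rest upward.

Assign a *rate* $o(v)\in[0,1]$ to every node. The root has rate zero, and the children of $v$ share the total $(1+o(v))/2$ equally. If $O_j$ is the sum of the rates at level $j$, then $O_{d+1}=0$ and $O_{j-1}=(N_j+O_j)/2$. Hence $O_0=\gamma$.

Let $\ell$ be a multiple of twice a common denominator of the rates. A *value* for $v$ is a bit string of length $o(v)\ell$ or the symbol $\star$. For each internal node $v$ and each string $\kappa$ of length $(1-o(v))\ell/2$, define a function $h_{v,\kappa}$ of the values of the children of $v$. If none of them is $\star$ and their concatenation is $\kappa z$, it returns $z$. Otherwise it returns $\star$.

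For each internal node other than the root, put the graphs of these functions into $DB$. For the root, put in one predicate for each $\kappa$, true of the arguments on which $h_{\mathrm{root},\kappa}$ returns $\star$. All these predicates have arity $a$. Node $v$ contributes at most

$$2^{(1-o(v))\ell/2}\cdot2^a\,2^{(1+o(v))\ell/2}=2^{a+\ell}$$

facts, so we may choose $\ell$ with $2^\ell=\Theta(n_b)$.

Give each leaf its own group of $r=\lfloor n_e/N_0\rfloor$ head variables. A member $e$ of $E$ selects one variable from each group and binds it to a bit string of that leaf's length. It binds all other variables to $\star$. Thus $|E|=2^{\gamma\ell}r^{N_0}=\Omega(V)$.

The locale $LOC_e$ evaluates the tree from the bottom up, reading the variables that $e$ selects. At each internal node, including the root, it uses the unique $\kappa$ that avoids $\star$ on $e$. This locale is determinate of depth $d$, as is any conjunction of such locales, and it rejects $e$.

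Suppose it rejects $e'\in E$. Since $\star$ propagates to the root, no node has value $\star$ on $e'$. So $e'$ selects the same variables as $e$. The root returns the empty string on both instances, and an output other than $\star$, together with $\kappa$, determines a node's arguments. Descending from the root gives $e'=e$. ∎

As an example, take $a=2$, $d=1$ and $\ell=8$. Each of two functions reads five bits, checks three, and passes two to the root, which checks all four that it receives. The ratio of ten input bits to $\ell=8$ is the exponent $\gamma=5/4$.

The determinate locales above have $K=N_1+\dots+N_{d+1}$ literals. Treating them merely as $K$-local gives the exponent $K/2$, which exceeds $\gamma$ for every $d\ge1$. Translating determinate clauses into local ones therefore preserves learnability, but yields a larger exponent than necessary.

### The Exponent of a Single Frame

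A learning system may prescribe the shape of the locales in advance. Fix the frame $\Phi$ of a locale with $k$ literals. Suppose that the head has a fixed positive number of variables, all occurring in $\Phi$, and let $S_i$ be the set of head variables in the $i$-th literal. Writing $x(S)=\sum_{v\in S}x_v$, define

$$\lambda=\max\Bigl\{\sum_v x_v\;:\;x\ge0,\quad x(S_i)\le1\ \text{for all }i,\quad \sum_vx_v+\sum_i x(S_i)\le k\Bigr\},$$

where $v$ ranges over the head variables.

**Theorem 6** *For conjunctions of locales with frame $\Phi$, the worst-case VC dimension and the worst-case number of mistakes of the most specific learner are both $\Omega((n_b/\log n_b)^\lambda)$ and $O(n_b^\lambda\log^kn_b)$.*

For a path of $k$ binary literals between two head variables, $\lambda=\min(2,k/2)$. For the frame of $p_1(X,Y),\dots,p_k(X,Y)$, it is $k/(k+1)$.

**Proof:** For the upper bound we use the bound of Atserias, Grohe and Marx [2013]. If $R_i$ is a relation on $S_i$, and $y\ge0$ satisfies $\sum_{i:v\in S_i}y_i\ge1$ for every $v$, then the join of the $R_i$ has at most $\prod_i|R_i|^{y_i}$ tuples.

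Classify predicates by their numbers of facts, using the intervals $(F/2,F]$ for $F=n_b,n_b/2,\dots$ with $F\ge1$. Such a class has at most $2n_b/F$ predicates. There are $O(\log^kn_b)$ ways to choose a class for each literal. Fix one, write its upper limits as $F_i=n_b^{\phi_i}$, and consider a chain of length $m$ whose tests conform to it.

The tests are distinct, so $m\le2^kn_b^{k-\sum_i\phi_i}$. The last test covers $m-1$ distinct instances, all lying in a join of relations on the $S_i$ of sizes at most $F_i$. The join bound and linear programming duality give

$$m-1\le n_b^\mu,\qquad \mu=\max\Bigl\{\sum_vx_v: x\ge0,\ x(S_i)\le\phi_i\text{ for all }i\Bigr\}.$$

Scale an optimal $x$ down until its sum is $\min(\mu,k-\sum_i\phi_i)$. It is then feasible for the program defining $\lambda$. Hence $m=O(n_b^\lambda)$. Summing over the choices of classes bounds the length of every chain, and the upper bound follows as in Theorem 1.

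For the lower bound, take a rational $x$ attaining $\lambda$ and a multiple $\ell$ of its denominators. Let head variable $v$ range over strings of length $x_v\ell$, so that an instance is a string of $\lambda\ell$ bits. Literal $i$ *sees* the positions belonging to its head variables. Since $\lambda\le\sum_i(1-x(S_i))$, we can also give each position an *owner*, with literal $i$ owning at most $(1-x(S_i))\ell$ positions.

For each assignment $\kappa$ to the positions owned by $i$, create a predicate $p_{i,\kappa}$. Its facts are the instances of literal $i$ in which the head variables take strings of the proper lengths and all free variables take one common value $(t,b)$. Here $t$ is a position and $b$ a bit, subject to two conditions:

- if $i$ sees $t$, then the bit in position $t$ is $b$;
- if $i$ owns $t$, then $\kappa_t\ne b$.

There are $O(\ell2^\ell)$ facts, so we may take $2^\ell=\Theta(n_b/\log n_b)$.

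Form $LOC_e$ by reading each $\kappa$ from $e$. Because a locale is connected, all its free variables must take the same value. So it covers $e'$ exactly when $e'_t=b\ne e_t$ for some $(t,b)$. The set of all $2^{\lambda\ell}$ instances is therefore isolated. ∎

### Short Targets

Theorem 5(a) uses targets with up to $\Theta(V)$ locales. When the target is short and false positives are allowed, far fewer examples suffice, and the remaining obstacle is computational. In this subsection, running time includes drawing the examples.

The *randomized Strong Exponential Time Hypothesis* states that for every $c>0$ there is a width $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas on $n$ variables in time $O(2^{(1-c)n})$; see [Impagliazzo and Paturi, 2001].

**Theorem 7** *Assume this hypothesis, and fix $k\ge2$ and $0<\eta\le1$. Let $a=2$, $n_e=1$ and $\delta=1/4$, and let the target be one locale of $k$ literals. No learner that outputs a clause, of whatever length and locality, runs in time $n_b^{k-\eta}\,\mathrm{poly}(1/\epsilon)$.*

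The exponent $k$ is attained, up to logarithmic factors, by testing every locale on $O(\epsilon^{-1}\log n_b)$ examples with the index of Lemma 3. The predictor of Theorem 1 needs only $O(n_b^{k/2}/\epsilon)$ steps.

**Proof:** We combine the satisfiability reductions of Haussler [1989], Kietz [1993] and ten Cate *et al.* [2024] with the division of variables into blocks used by Pătraşcu and Williams [2010].

Let $\psi$ be a $w$-CNF formula with distinct disjunctions $D_1,\dots,D_M$, where $M\ge1$. Divide its $n$ variables into $k$ blocks of size at most $\lceil n/k\rceil$. For each assignment $\alpha$ to block $i$, put the following facts in $DB$:

- $p_{i,\alpha}(e_j,(j,z,b))$, whenever setting $z=b$ satisfies $D_j$, and either $z$ is outside block $i$ or $\alpha(z)=b$;
- $p_{i,\alpha}(e_0,y_{i'})$, for every block $i'\ne i$.

Then $n_b\le2^{n/k}\mathrm{poly}(n)$. Label $e_1,\dots,e_M$ positive and $e_0$ negative. If $\alpha_1,\dots,\alpha_k$ together satisfy $\psi$, these labels agree with

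$$\mathit{goal}(X)\leftarrow p_{1,\alpha_1}(X,Y),\dots,p_{k,\alpha_k}(X,Y).$$

Conversely, let $H$ be any clause that agrees with the labels. Delete the literals not connected to $X$ through shared variables. They are satisfiable independently of $X$, so this changes nothing. Since $H$ covers $e_1$, no variable occurs as both a first and a second argument, and $X$ is never a second argument. By connectedness, a substitution covering $e_j$ binds every first argument to $e_j$.

Suppose that for each second argument $Y$ there were a block $i(Y)$ none of whose predicates is applied to $Y$. Binding every first argument to $e_0$ and each $Y$ to $y_{i(Y)}$ would then cover $e_0$. So some $Y$ occurs with predicates $p_{1,\alpha_1},\dots,p_{k,\alpha_k}$.

Take any such $Y$ and predicates. A substitution covering $e_j$ binds $Y$ to some $(j,z,b)$ such that $z=b$ satisfies $D_j$. The literal for the block $i$ containing $z$ forces $\alpha_i(z)=b$. Thus $\alpha_1,\dots,\alpha_k$ satisfy $\psi$, and they can be extracted in time $|H|\,\mathrm{poly}(n)$.

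Run the supposed learner on the uniform distribution over the $M+1$ examples, with $\epsilon=1/(M+2)$, and stop it at its time bound. Attempt the extraction and check the resulting assignment. If $\psi$ is satisfiable, this succeeds with probability at least $3/4$, and otherwise it never succeeds. For every fixed $w$ the time is $2^{(1-\eta/k)n}\mathrm{poly}(n)$, a contradiction. ∎

For arbitrary predictors, we show that improving the exponent $k/2$ on short targets would give a general cryptanalytic attack faster than exhaustive key search.

**Theorem 8** *Fix $k\ge3$ and $0<\eta\le1/2$. Suppose that $k$-local clauses with $a=2$ and $n_e=k$ have a predictor, for $\epsilon=\delta=1/10$, whose learning and classification times are at most $n_b^{k/2-\eta}\,\mathrm{poly}(n_t)$.*

*Let $F(\kappa,x)$ be any Boolean function of an $n$-bit key and an $n$-bit input with polynomial-time constructible circuits of fan-in two, size $O(n)$ and depth $O(\log n)$. Then, for every unknown $\kappa$, one can use uniformly random labeled examples to predict $F(\kappa,x)$ at a fresh random $x$, with success probability at least $4/5$, in time $2^{(1-2\eta/k+o(1))n}$.*

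**Proof:** We use the depth reduction of Valiant [1977]. Such a circuit has a set $R$ of $O(n/\log\log n)$ gates with the following property: once the wires leaving $R$ are cut, each gate is reachable from at most $\sqrt n$ input bits. Exhaustive search finds $R$ in time $2^{o(n)}$. Add the output gate to $R$.

Let $z\in\{0,1\}^R$ be a guess at the values of these gates. A *refutation* of $z$ is a pair $(g,u)$, where $g\in R$ and $u$ assigns the input bits that reach $g$, such that $g$ evaluates to $1-z_g$ when those bits are $u$ and the cut wires carry $z$. By induction through the circuit, $z$ is correct for $(\kappa,x)$ exactly when no refutation agrees with $(\kappa,x)$. Let $Z$ be the set of guesses whose output bit is zero. Then $F(\kappa,x)=1$ exactly when every $z\in Z$ has a refutation agreeing with $(\kappa,x)$.

Divide both $\kappa$ and $x$ into $k$ blocks of at most $\lceil n/k\rceil$ bits. Put $p_{i,\alpha,z}((g,u),\xi)$ in $DB$ whenever $(g,u)$ refutes $z$ and $u$ is consistent with $\kappa_i=\alpha$ and $x_i=\xi$. Give any empty predicate a dummy fact on a new constant. Then $F(\kappa,\cdot)$ is computed by the $k$-local clause

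$$\mathit{goal}(X_1,\dots,X_k)\leftarrow\bigwedge_{z\in Z}\ \bigwedge_{i=1}^k p_{i,\kappa_i,z}(Y_z,X_i).$$

Here $n_t=2^{o(n)}$. The database does not depend on $\kappa$, and both its size and its construction time are at most $2^{2n/k+o(n)}$. Since $k/2-\eta\ge1$, building it and running the predictor fit within the stated time. The prediction is correct with probability at least $(9/10)^2>4/5$. ∎

Pseudorandom functions with linear-size circuits and conjectured security $2^{\Omega(n)}$ have been proposed [Boneh *et al.*, 2018]. To rule out every $\eta>0$ through Theorem 8, one needs logarithmic depth and a security exponent arbitrarily close to one. That is a stronger assumption and not a standard one, so we state the theorem only as a reduction.

## Conclusions

We have determined, up to constant factors, the worst-case VC dimension and mistake bound of $k$-local clauses and of constant-depth determinate clauses. Cohen's algorithm is optimal in its number of mistakes, and the dependence of that number on the database is the square root of the original bound. A predictor can obtain the same saving in time. Under the randomized Strong Exponential Time Hypothesis, a learner of local clauses that must exhibit a clause cannot.

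Two questions remain. For short targets, we do not know whether the optimality of the exponent $k/2$ for prediction time follows from a standard assumption. It would also be useful to extend the linear program of Theorem 6 to frames in which some literals are required to be determinate. The exponent $\gamma$ suggests that the answer will depend on the levels at which those literals occur.
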